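# Local Minimax Rates of Stochastic First-Order Methods at Analytic α-PŁ Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Masiha et al. identify $\varepsilon^{-2/\alpha}$ as the worst-case stochastic oracle complexity under a local α-Polyak–Łojasiewicz (α-PŁ) condition. We ask how far this rate can be improved at a given nonconstant real-analytic objective $F$, in fixed dimension. Our benchmark is local minimax: after $n$ calls, a method must be accurate on every member of a fixed PŁ class whose gradient is within order $n^{-1/2}$ of $\nabla F$.

We prove a lower bound $\Omega(\varepsilon^{-1})$ at every such $F$, even for batch-smooth oracles. It is attained, whatever $\alpha$ is, as soon as one minimizer is a Morse–Bott point. For polynomials with a compact minimizer set we prove a converse with a gap: without a Morse–Bott point, the complexity is $\Omega(\varepsilon^{-3/2})$. The converse holds for bounded-variance oracles and PŁ classes with exponent close enough to $1$.

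We also construct quartics whose PŁ exponent is arbitrarily close to $1$ at every minimizer, but whose complexity under bounded variance is $\Theta(\varepsilon^{-3/2})$. One algorithm attains all these upper bounds up to logarithmic factors. It knows the class but not $F$, and it is not computationally efficient.

## 1 Introduction

Over-parameterized losses typically have connected sets of minimizers. Near a compact component $\mathcal M$ of local minimizers at level $l$, an analytic loss satisfies
$$F(x)-l\le\tau\|\nabla F(x)\|^\alpha$$
for some $\alpha\in(1,2]$. Masiha, Salehkaleybar, He, Kiyavash and Thiran [1] study stochastic first-order methods under this local α-PŁ condition and obtain the worst-case complexity $\Theta(\varepsilon^{-2/\alpha})$. Their hard instances are one-dimensional and have unique minimizers. This leaves a question about the losses that motivate the condition:

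> *At a given analytic objective, how far below $\varepsilon^{-2/\alpha}$ can the oracle complexity go, and which property of $\mathcal M$ decides it?*

**Setting.** We fix a neighborhood $\mathcal U$ and a class $\mathcal G$ of smooth functions on $\mathcal U$ that contains $F$. Its members satisfy a PŁ inequality with a common exponent $a\in(1,\alpha]$ and a common constant. A method making $n$ calls must be accurate on all members with gradient within $\sigma/\sqrt n$ of $\nabla F$, where $\sigma^2$ bounds the noise variance. These competitors need not be analytic. We call the resulting number of calls the *local complexity* at $F$.

**Motivation for a local benchmark.** In convex optimization, adding a small linear function gives a hard competitor [2]. Here the same perturbation can create a saddle point, which the PŁ inequality forbids. The hard instances of [1] therefore cannot always be placed near a given objective. As we show, the obstruction is topological and changes the exponent.

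**Contributions.** Throughout, $F$ is analytic and nonconstant, and constants may depend on $F$ and the dimension.

*(i) The limit of improvement.* The local complexity is always $\Omega(\varepsilon^{-1})$, even with the batch-smooth oracle of [1] (Theorem 3.1). It is $\Theta(\varepsilon^{-1})$ if one minimizer is Morse–Bott. More generally, it is $O(\varepsilon^{-2/\beta})$ if a $\beta$-PŁ inequality holds near one minimizer (Theorem 3.3). By contrast, $\alpha$ is limited by the worst minimizer.

*(ii) A gap.* Let $F$ be a polynomial with compact $\mathcal M\subset\mathcal U$. Take $a$ close enough to $1$, and assume only bounded variance. Without a Morse–Bott point, the local complexity is $\Omega(\varepsilon^{-3/2})$ (Theorem 3.2). No exponent strictly between $1$ and $3/2$ can therefore occur. In the same setting, we find the exact rate whenever $\mathcal M$ is a hypersurface, possibly singular (Corollary 3.5).

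*(iii) Adaptation.* One algorithm attains these upper bounds, up to logarithmic factors, without knowing $F$. It queries one point per call and never leaves $\mathcal U$ (Theorem 3.4).

*(iv) Exact examples.* The following rates hold under bounded variance in the objective's own class, $a=\alpha$.

| Objective | Largest valid $\alpha$ | $\varepsilon^{-2/\alpha}$ | Local complexity |
|---|---|---|---|
| Product loss $(x_1\cdots x_d)^2$ from [1] | $\frac{2d}{2d-1}$ | $\varepsilon^{-(2-1/d)}$ | $\Theta(\varepsilon^{-1})$ |
| A quartic in $k+2$ variables, $k\ge2$ | $\frac{2^{k+1}}{2^{k+1}-1}$ at every minimizer | $\varepsilon^{-(2-2^{-k})}$ | $\Theta(\varepsilon^{-3/2})$ |
| $(y^2-x^4)^2+x^8$, with a unique minimizer | $8/7$ | $\varepsilon^{-7/4}$ | $\Theta(\varepsilon^{-12/7})$ |

**Organization.** Section 2 states the assumptions, Section 3 the bounds, and Section 4 the examples. Appendix A discusses related work. Appendices B–F contain the full proofs.

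## 2 Preliminaries

Let $\mathcal U\subset\mathbb R^d$ be the interior of a finite union of closed axis-parallel cubes. Every compact set has arbitrarily small neighborhoods of this form. We normalize $l=0$.

**Assumption 1 (Analytic α-PŁ objective).** $F$ is real-analytic on an open set $\mathcal N\supset\overline{\mathcal U}$ and is not constant on any ball. For some $\alpha\in(1,2]$ and $\tau_0>0$,
$$0\le F\le\tau_0\|\nabla F\|^\alpha\quad\text{on }\mathcal N.$$
The set $\mathcal M:=\{x\in\overline{\mathcal U}:F(x)=0\}$ meets $\mathcal U$.

This assumption is always in force. By the Łojasiewicz inequality, it holds near any compact component of local minimizers of a nonconstant analytic function on $\mathbb R^d$. It also allows $\mathcal M$ to reach $\partial\mathcal U$, as happens for the product loss. The gap theorem needs more.

**Assumption 2 (Polynomial objective).** $F$ is a polynomial and $\mathcal M\subset\mathcal U$.

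We use the following classical fact [3], proved in Appendix B.

**Lemma 1.** Let $G\in C^2(\mathcal U)$ satisfy $0\le G\le\tau\|\nabla G\|^a$ with $a\in(1,2]$. Put
$$\varphi(s):=\tfrac a{a-1}\tau^{1/a}s^{1-1/a}.$$
If $\varphi(G(x))<\operatorname{dist}(x,\partial\mathcal U)$, then the descending gradient flow from $x$ has length at most $\varphi(G(x))$ and converges to a zero $\pi(x)\in\mathcal U$ of $G$. The map $\pi$ is continuous on the set of such $x$.

### 2.1 Geometric notation and constants

A *manifold point* of $\mathcal M$ is a point of $\mathcal M\cap\mathcal U$ near which $\mathcal M$ is an analytic submanifold, possibly of dimension zero. Such points are dense in $\mathcal M\cap\mathcal U$. At a manifold point $y$, the tangent space lies in $\ker\nabla^2F(y)$. We call $y$ a *Morse–Bott point* if the two spaces coincide.

Let $m$ be the least order of vanishing of $F$ at a point of $\mathcal M$. It is even because $F\ge0$.

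We write $B(x,r)$ for Euclidean balls. Constants $c,C>0$ may change between lines. They may depend on $F$, $\mathcal U$ and the parameters of the class and oracle, but not on $n$, $\varepsilon$ or the size of a perturbation.

## 3 Lower and upper bounds on the local complexity

### 3.1 Problem setting

**Function class.** Write
$$\Delta_G:=G-\inf_{\mathcal U}G,\qquad D(G,H):=\sup_{\mathcal U}\|\nabla G-\nabla H\|.$$
For $a\in(1,2]$, let
$$\mathcal G=\mathcal G(a,\tau,L):=\big\{G\in C^2(\mathcal U):\ \|\nabla G\|\le L,\ \|\nabla^2G\|\le L,\ \Delta_G\le\tau\|\nabla G\|^a\big\}.$$
The class is *admissible* if $a\le\alpha$ and $\tau,L$ are sufficiently large in terms of $F$, $\mathcal U$ and $a$. In particular, $F\in\mathcal G$.

**Oracles.** Fix $\sigma>0$. A call specifies finitely many points of $\mathcal U$. The oracle draws one fresh sample $Z$ and returns $g(x,Z)$ at each of them. A *bounded-variance oracle* for $G$ satisfies
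$$\mathbb E\,g(x,Z)=\nabla G(x),\qquad\mathbb E\|g(x,Z)-\nabla G(x)\|^2\le\sigma^2.$$
Following [1], it is *batch-smooth* if also $\mathbb E\|g(x,Z)-g(y,Z)\|^2\le\tilde L^2\|x-y\|^2$.

**Local minimax risk.** Define
$$\mathsf R_n(F):=\inf_{\mathsf A}\ \sup_{G\in\mathcal G:\ D(G,F)\le\sigma/\sqrt n}\ \sup_O\ \mathbb E\,\Delta_G(\hat x).$$
Here $\mathsf A$ ranges over randomized algorithms that make at most $n$ calls and output $\hat x\in\mathcal U$, and $O$ ranges over bounded-variance oracles for $G$.

The local complexity is $\mathsf N_\varepsilon(F):=\min\{n:\mathsf R_n(F)\le\varepsilon\}$. A risk of order $n^{-\beta/2}$ corresponds to a complexity of order $\varepsilon^{-2/\beta}$. The infimum lets the algorithm depend on $F$, which strengthens the lower bounds. Theorem 3.4 removes this dependence from the upper bounds.

### 3.2 Complexity lower bounds

**Theorem 3.1.** In every admissible class, $\mathsf R_n(F)=\Omega(n^{-1})$. This remains true when only batch-smooth oracles are allowed, provided $\tilde L$ is large enough in terms of $F$, $\mathcal U$ and $\sigma$.

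*Sketch of proof.* Composing $F$ with a map close to the identity preserves the PŁ inequality. Near each point where $F\le\delta^2$, we find such maps that raise $F$ to order $\delta^2$ and change its gradient and Hessian by $O(\delta)$. Their scale varies with the point. A covering argument combines them into boundedly many competitors that have no common good output. See Appendix C.

**Theorem 3.2.** Suppose Assumption 2 holds and $\mathcal M$ has no Morse–Bott point. Let $q:=\max\{4,m\}$. There is $a_0\in(1,\alpha]$ such that every admissible class with $a\le a_0$ satisfies
$$\mathsf R_n(F)=\Omega\big(n^{-q/(2q-2)}\big).$$
In particular, $\mathsf N_\varepsilon(F)=\Omega(\varepsilon^{-3/2})$.

*Sketch of proof.* We add a small convex function of a regularized distance to $\mathcal M$, and show that this creates no critical points. We then minimize out the strongly curved directions one at a time. Because no point is Morse–Bott, the remaining valley has larger dimension than the nearby part of $\mathcal M$. A shift of length $w$ inside the valley creates a gap of order $w^q$ and changes the gradient by $O(w^{q-1})$. See Appendix D.

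### 3.3 Complexity upper bounds

For $\beta\in(1,2]$, call $y\in\mathcal U$ a *$\beta$-anchor* if
$$\Delta_G(y)\le C\,D(G,F)^\beta\qquad\text{for all }G\in\mathcal G.$$
Since $\Delta_G\le\tau L^a$, it suffices to check this when $D(G,F)$ is small. A $\beta$-anchor gives $\mathsf R_n(F)=O(n^{-\beta/2})$.

**Theorem 3.3.** Suppose $\mathcal M$ contains a $C^1$ submanifold $Q$, without boundary, through $y\in\mathcal U$. Let $E$ be a linear complement of $T_yQ$. Suppose that, for some $q\ge2$,
$$F(y+v)\ge c\|v\|^q\qquad\text{for all small }v\in E.$$
Then $y$ is a $\frac q{q-1}$-anchor in every admissible class. In particular:

1. Every Morse–Bott point is a $2$-anchor.
2. If $F$ satisfies a $\beta$-PŁ inequality near one point of $\mathcal M\cap\mathcal U$, with $\beta\in(1,2]$, then it has a $\beta$-anchor.
3. If $\mathcal M\subset\mathcal U$ has dimension $d-1$ at each of its points, then $F$ has an $\frac m{m-1}$-anchor.

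*Sketch of proof.* The gradient flow of a competitor carries a disc in $Q$ into the competitor's minimizer set and moves each point only slightly. By Brouwer's theorem, the image still meets $y+E$. Growth on this one slice then controls the gap at $y$. See Appendix E.

The next algorithm uses $\mathcal U$, $\mathcal G$ and $n$, but not $F$ or $\beta$.

> **Algorithm 1.** Set $N=\lceil\log^2n\rceil$ and $\delta_n=(\log n)^{d+1}/\sqrt n$.
>
> 1. In each cube of $\mathcal U$, place the tensor grid of $N^d$ Chebyshev nodes of the first kind. Let $P$ be the total number of nodes, and let $b$ be the least odd integer at least $\log_2(dP)+5$.
> 2. At each node, form $b$ independent averages of $\lfloor n/(Pb)\rfloor$ stochastic gradients. Take their coordinatewise median.
> 3. Interpolate the medians on each cube to obtain a vector field $\hat g$ on $\mathcal U$.
> 4. Output $\hat x\in\mathcal U$ with $\Phi(\hat x)\le\inf_{\mathcal U}\Phi+1$, where
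> $$\Phi(x):=\sup_{H\in\mathcal G}\frac{\Delta_H(x)}{(\delta_n+\|\nabla H-\hat g\|_\infty)^2}.$$

**Theorem 3.4.** Suppose $F$ has a $\beta$-anchor. For large $n$, Algorithm 1 satisfies
$$\mathbb E\,\Delta_G(\hat x)\le C(\log n)^{(d+1)\beta}\,n^{-\beta/2}$$
for every $G\in\mathcal G$ with $D(G,F)\le\sigma/\sqrt n$ and every bounded-variance oracle for $G$.

The proof is in Appendix E. Theorems 3.1–3.3 together give the following.

**Corollary 3.5.** If $\mathcal M$ has a Morse–Bott point, then $\mathsf N_\varepsilon(F)=\Theta(\varepsilon^{-1})$ in every admissible class. Under Assumption 2, in every admissible class with $a$ close enough to $1$:

1. If $\mathcal M$ has no Morse–Bott point, then $\mathsf N_\varepsilon(F)=\Omega(\varepsilon^{-3/2})$.
2. If $\mathcal M$ has dimension $d-1$ at each of its points, then $\mathsf N_\varepsilon(F)=\Theta(\varepsilon^{-2(m-1)/m})$.

The lower bound in part 2 is Theorem 3.1 when $m=2$. When $m\ge4$, the Hessian vanishes on $\mathcal M$, so Theorem 3.2 applies.

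**Remark 1.** The Morse–Bott upper bound also holds on a neighborhood of fixed size. Suppose $G\in\mathcal G$ has gradient and Hessian within a small constant of those of $F$. Then $G$ is strongly convex on a fixed normal disc at the Morse–Bott point. The proof of Theorem 3.3 shows that this disc contains a minimizer of $G$ over $\mathcal U$. Projected SGD on the disc therefore has error $O(1/n)$ [4].

## 4 Examples with exact local complexity

**Example 1 (Product loss).** Let $F=(x_1\cdots x_d)^2$ on $\mathcal U=(-1,1)^d$, with $d\ge2$. It is α-PŁ with $\alpha=2d/(2d-1)$ [1], and evaluation on the diagonal rules out a larger exponent. The point $(0,\frac12,\dots,\frac12)$ is Morse–Bott. Hence $\mathsf N_\varepsilon(F)=\Theta(\varepsilon^{-1})$.

Here the gain comes from minimizers with a better exponent. The next example has no such minimizers.

**Theorem 4.1.** Let $k\ge2$, $p=2^{k+1}$ and
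$$F(s,t,x)=(s^2+t^2-1)^2+x_1^4+\sum_{i=1}^{k-1}(x_{i+1}^2-tx_i)^2 .$$
Let $\mathcal U$ be a small neighborhood of the circle $\mathcal M=\{s^2+t^2=1,\ x=0\}$. At every point of $\mathcal M$, the largest local PŁ exponent is $\alpha=p/(p-1)$. Nevertheless, $\mathsf N_\varepsilon(F)=\Theta(\varepsilon^{-3/2})$ in every admissible class.

The gain comes from the exceptional slice $t=0$, on which $F$ has quartic growth. The last example shows that the rate $\varepsilon^{-2/\alpha}$ can be improved even at a unique minimizer.

**Theorem 4.2.** Let $F(x,y)=(y^2-x^4)^2+x^8$ and $\mathcal U=(-1,1)^2$. The largest PŁ exponent of $F$ is $8/7$. In every admissible class with $a=8/7$, we have $\mathsf N_\varepsilon(F)=\Theta(\varepsilon^{-12/7})$.

This objective has two tangent valleys, $y=\pm x^2$. A competitor whose minimizers lie far along one valley also has low points in the other. The PŁ inequality forces a low path between the two, and the ridge $y=0$ limits where that path can cross. Both theorems are proved in Appendix F.

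**Limitations and future work.** Our results are asymptotic in fixed dimension, and Algorithm 1 is not computationally efficient. The upper bounds require competitors to satisfy their PŁ inequality exactly. We do not know whether Theorem 3.2 always holds with $a_0=\alpha$, and its oracles need not be batch-smooth uniformly in $n$. We also have no formula covering every analytic objective: the exponent in Theorem 4.2 lies strictly between those given by Theorems 3.2 and 3.3.

## Appendix A. Related work

**Worst-case complexity.** Fatkhullin et al. [6] obtain the rate $\varepsilon^{-2/\alpha}$ with variance reduction, and [1] treats its local version and its optimality. Under bounded variance alone and in unrestricted dimension, [5] proves the larger lower bound $\varepsilon^{-(4-\alpha)/\alpha}$. These results concern the hardest members of a class and are consistent with ours.

**Local minimax complexity.** Shrinking neighborhoods come from the Hájek–Le Cam theory of estimation. The closest work is [2], which measures the distance between convex objectives by $D$. It characterizes their local complexity through a modulus of continuity and gives an adaptive algorithm in one dimension. The analyses in [7, 8] assume quadratic growth or strong convexity at a unique solution. We know of no earlier local minimax rates for nonconvex α-PŁ objectives with degenerate or singular minimizer sets.

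**PŁ geometry.** For $C^2$ functions, the local $2$-PŁ condition is equivalent to the Morse–Bott property [9], and [10] analyzes SGD in that regime. Our competitors are only assumed to be $a$-PŁ, even near a Morse–Bott point of $F$. The endpoint map of gradient flow is central to the structure theory in [11], and [12] studies connectedness of sublevel sets. We use these two mechanisms quantitatively.

**Techniques.** Lemma 4 and the elimination of curved directions in Appendix D adapt the argument of Fefferman and Phong [13]. Step 1 of Appendix D quantifies Milnor's curve-selection argument that two nonnegative polynomials cannot have opposite gradients near a common zero [14]. Lemma 3 is a Whitney-type covering. Median-of-means estimation and Chebyshev interpolation are standard.

## Appendix B. Supplementary lemmas

**Proof of Lemma 1.** Along the flow $\dot x=-\nabla G(x)$, while $G>0$,
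$$-\frac d{dt}\varphi(G)=\tau^{1/a}G^{-1/a}\|\nabla G\|^2\ge\|\dot x\|.$$
This bounds the length and keeps the trajectory in a compact subset of $\mathcal U$. Also $\frac d{dt}G\le-(G/\tau)^{2/a}$. Thus $G$ and the remaining length tend to zero, locally uniformly in the starting point. So $\pi$ is a locally uniform limit of continuous maps. ∎

**Lemma 2 (Testing).** Let $a\in(1,\alpha]$. Suppose that for every small $\delta>0$ there are $G_1,\dots,G_J\in C^2(\mathcal U)$, with $J$ bounded independently of $\delta$, such that on $\mathcal U$
$$0\le G_j\le C\|\nabla G_j\|^a,\qquad\|\nabla^2G_j\|\le C,\qquad D(G_j,F)\le C\delta,\qquad\max_jG_j\ge c\delta^\beta.$$
Then $\mathsf R_n(F)=\Omega(n^{-\beta/2})$ in every admissible class of exponent at most $a$. If each $\nabla(G_j-F)$ is also $C\delta$-Lipschitz, the bound holds for batch-smooth oracles with $\tilde L$ large enough.

*Proof.* Take $\delta=\sigma/(C\sqrt n)$. At a fixed $y\in\mathcal M\cap\mathcal U$ we have $G_j(y)=O(\delta^a)$, so Lemma 1 gives $\inf_{\mathcal U}G_j=0$. The gradients are bounded, so $G_j$ belongs to all the stated classes.

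Put $h_j=G_j-F$ and
$$g(x,Z)=\nabla F(x)+\sqrt{n/J}\,\sum_{i=1}^JZ_i\nabla h_i(x).$$
Under hypothesis $j$, let $Z\sim N(\sqrt{J/n}\,e_j,I_J)$. Then $g$ has mean $\nabla G_j$ and variance at most $\sigma^2$. Under the additional assumption, it is batch-smooth with $\tilde L^2=(L_F+\sigma)^2+\sigma^2$, where $L_F$ is a Lipschitz constant of $\nabla F$ on $\overline{\mathcal U}$.

Let $P_j$ be the joint law of the $n$ samples and the algorithm's internal randomness. Let $P_0$ be the corresponding law for $Z\sim N(0,I_J)$. The output is the same function of these variables under every law.

The events $A_j=\{G_j(\hat x)\ge c\delta^\beta\}$ cover the sample space, so $P_0(A_j)\ge1/J$ for some $j$. By Cauchy–Schwarz,
$$J^{-2}\le P_j(A_j)\,\mathbb E_j\big[(dP_0/dP_j)^2\big]=e^JP_j(A_j).$$
The expected gap for $G_j$ is therefore at least $ce^{-J}J^{-2}\delta^\beta$. ∎

**Lemma 3 (Covering).** Let $S\subset\mathbb R^d$ be bounded and $\theta\in(0,\frac14]$. Let $r$ be a $1$-Lipschitz function on $S$ with positive infimum. There is a finite $X\subset S$ such that the balls $B(x,\theta r(x))$, $x\in X$, cover $S$. Moreover, $X$ splits into at most $J(d,\theta)$ groups, within each of which the balls $B(x,r(x)/2)$ are disjoint.

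*Proof.* Choose $X$ maximal subject to the balls $B(x,\theta r(x)/4)$ being disjoint. Each $z\in S$ then has some $x\in X$ with
$$\|z-x\|\le\tfrac\theta4\big(r(x)+r(z)\big)\le\tfrac\theta4\big(2r(x)+\|z-x\|\big).$$
This gives $\|z-x\|<\theta r(x)$.

If $B(x,r(x)/2)$ meets $B(x',r(x')/2)$, the Lipschitz property gives $r(x')/r(x)\in[\frac13,3]$. Comparing volumes of the small disjoint balls bounds the number of such $x'\in X$ in terms of $d$ and $\theta$. Greedy coloring gives the groups. ∎

**Lemma 4.** Let $f\ge0$ be $C^4$ on $B(0,r)$, with $f(0)\le Ar^4$, $\|\nabla^2f(0)\|\le Ar^2$ and $\|\nabla^4f\|\le A$. Then $\|\nabla^if\|\le C_dAr^{4-i}$ on this ball for $0\le i\le4$.

*Proof.* Rescale to $A=r=1$. The linear and cubic Taylor terms at $0$ sum to an odd polynomial. Since $f\ge0$, this polynomial is bounded below on the unit ball, and hence bounded. Its coefficients are therefore bounded, and Taylor's formula finishes the proof. ∎

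**Shifts.** Fix a smooth radial cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $B(0,\frac14)$ and compactly supported in $B(0,\frac12)$. Fix $\kappa\in(0,\frac14)$ with $\kappa\|\nabla\chi\|_\infty\le\frac12$. For $\|\xi_0\|\le\kappa$, the *shift of $f$ by $\xi_0$* is
$$\tilde f(\xi):=f\big(\xi+\chi(\xi)\xi_0\big).$$
It equals $f$ outside $B(0,\frac12)$ and $f(\cdot+\xi_0)$ on $B(0,\frac14)$. The inner map has Jacobian within $\frac12$ of the identity. Hence $0\le f\le T\|\nabla f\|^a$ implies $0\le\tilde f\le4T\|\nabla\tilde f\|^a$. The chain rule also gives
$$\|\tilde f-f\|_{C^2}\le C\|\xi_0\|\,\|f\|_{C^3(B(0,1))}.\tag{1}$$

## Appendix C. Proof of Theorem 3.1

Let $S=\{x\in\overline{\mathcal U}:F(x)\le\delta^2\}$ and $\lambda(x)=\|\nabla^2F(x)\|$. For $x\in S$ and a small fixed $c_0$, Lemma 4 gives
$$\|\nabla^iF\|\le C(\lambda(x)+\delta)^{(4-i)/2}\quad\text{on }B\big(x,c_0\sqrt{\lambda(x)+\delta}\big),\qquad0\le i\le4.\tag{2}$$
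Expanding $F(x+\sqrt\delta e)+F(x-\sqrt\delta e)\ge0$ for unit vectors $e$ gives $\nabla^2F(x)\succeq-C_0\delta I$. Fix $K>\max\{C_0,1/\kappa\}$. We treat two parts of $S$ separately.

**Curved points: $\lambda=\lambda(x)\ge K\delta$.** Here $\lambda$ is the top eigenvalue of $\nabla^2F(x)$. Let $e$ be a unit eigenvector for it, and set $r(x)=c_1\sqrt\lambda$. For small fixed $c_1$, (2) gives
$$\|\nabla^2F(z)-\nabla^2F(x)\|\le C\sqrt\lambda\,\|z-x\|\le\lambda/2\qquad\text{on }B(x,r(x)).$$

The function $r$ is $1$-Lipschitz on the curved points. Indeed, suppose $r(x')\le r(x)$. If $\|x-x'\|\ge r(x)$, there is nothing to prove. Otherwise the last display gives $r(x)-r(x')\le c_1C\|x-x'\|\le\|x-x'\|$.

By (2), $f(\xi)=F(x+r(x)\xi)$ has $C^3$ norm $O(\lambda^2)$ on the unit ball. Let $\tilde f_\pm$ be its shifts by $\pm(\delta/\lambda)e$. By (1), they differ from $f$ by $O(\delta\lambda)$ in $C^2$. In the original coordinates, the gradient and Hessian therefore change by $O(\delta)$. On $B(0,\frac14)$,
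$$\tilde f_++\tilde f_-\ge2f+\frac\lambda2\,r(x)^2\Big(\frac\delta\lambda\Big)^2\ge\frac{c_1^2\delta^2}2.$$

**Flat points: $\lambda(x)<K\delta$.** By analyticity and compactness, there is $N_0\ge3$ such that the degree-$N_0$ Taylor polynomial $P_x$ of $F(x+\cdot)$ has a coefficient of size at least $c$, for every $x\in\overline{\mathcal U}$.

On the unit ball, $P_x(t\,\cdot)$ has sup norm at least $ct^{N_0}$, while $F(x+t\,\cdot)-P_x(t\,\cdot)$ has $C^3$ norm $O(t^{N_0+1})$. All norms on polynomials of degree at most $N_0$ are equivalent. Hence, for small $t$ and uniformly in $x$,
$$ct^{N_0}\le\|F(x+t\,\cdot)\|_{C^3(B(0,1))}\le C\sup_{B(0,\kappa)}F(x+t\,\cdot).\tag{3}$$

Set $r(x)=\operatorname{dist}(x,\{F\ge2\delta^2\})$. This function is $1$-Lipschitz, and by (3) it tends to zero uniformly with $\delta$. By (2), $\|\nabla F\|=O(\delta^{3/2})$ on $B(x,c_0\sqrt\delta)$, so $r(x)\ge c\sqrt\delta$.

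The function $f(\xi)=F(x+r(x)\xi)$ has supremum $2\delta^2$ on the unit ball. By (3), its $C^3$ norm is $O(\delta^2)$, and $f(\xi_0)\ge c\delta^2$ for some $\|\xi_0\|\le\kappa$. Its shift by $\xi_0$ is thus at least $c\delta^2$ on a ball $B(0,\theta)$ of fixed radius $\theta\le\frac14$. In the original coordinates, the gradient changes by $O(\delta^2/r)$ and the Hessian by $O(\delta^2/r^2)$. Both are $O(\delta)$.

**Assembly.** Apply Lemma 3 to each part of $S$. For each group, and for each sign in the curved case, make all the group's modifications to $F$ at once. Their supports are disjoint, so all pointwise bounds are preserved.

Together with $F$ itself, this gives boundedly many functions whose maximum is at least $c\delta^2$ on $\mathcal U$. Each differs from $F$ by a $C^2$ function on $\mathbb R^d$ with gradient and Hessian $O(\delta)$. Both parts of Lemma 2 apply with $a=\alpha$ and $\beta=2$. ∎

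## Appendix D. Proof of Theorem 3.2

Besides curve selection and Puiseux expansions [17], we use two published results.

**(R) Regularized distance [15].** For a nonempty closed semialgebraic set $\mathcal M\subset\mathbb R^d$, there is a smooth semialgebraic function $\rho$ on its complement such that
$$c\operatorname{dist}(\cdot,\mathcal M)\le\rho\le C\operatorname{dist}(\cdot,\mathcal M),\qquad\|\nabla^i\rho\|\le C\rho^{1-i}\quad(1\le i\le4).$$

**(Y) Covering numbers [16, Chapter 5].** A semialgebraic subset of the unit ball of dimension at most $k$ can be covered by $C\theta^{-k}$ balls of radius $\theta\in(0,1)$. The constant depends only on $d$ and on the number and degrees of the defining polynomials.

**Step 1: a joint PŁ inequality.** We show that there is $a\in(1,\min\{\alpha,4/3\}]$ with
$$F+\nu\rho\le C\|\nabla F+\nu\nabla\rho\|^a\qquad\text{for all }\nu\ge0,\tag{4}$$
at all points outside $\mathcal M$ and sufficiently close to it. For small $s>0$, define the semialgebraic function
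$$\mu(s)=\inf\Big\{\frac{\|\nabla F(x)+\nu\nabla\rho(x)\|}{F(x)+\nu\rho(x)}:\ \rho(x)=s,\ \nu\ge0\Big\}.$$
It has a limit in $[0,\infty]$ as $s\downarrow0$.

Suppose the limit is finite. Curve selection then gives a constant $A$ and an analytic semialgebraic arc $x(t)$ with $x(0)\in\mathcal M$ and $x(t)\notin\mathcal M$ for $t>0$. At each such $x(t)$, the ratio above is at most $A$ for some $\nu\ge0$.

Both $F(x(t))$ and $\rho(x(t))$ are positive Puiseux series with positive leading exponents. Thus, for small $t$ and every $\nu\ge0$,
$$\langle\nabla F+\nu\nabla\rho,\ x'(t)\rangle\ge\frac ct\,(F+\nu\rho).$$
Since $x'(t)$ is bounded, this is a contradiction.

So $\mu(s)\to\infty$, and hence $\mu(s)\ge cs^{-\gamma}$ for some $\gamma>0$, which we may decrease. Lemma 1 gives
$$\rho\le CF^{1-1/\alpha}\le C(F+\nu\rho)^{1-1/\alpha}.$$
This proves (4) with $1/a=1-\gamma(1-1/\alpha)$. The remaining steps prove the theorem with $a_0=a$, for any $a\in(1,\min\{\alpha,4/3\}]$ that satisfies (4).

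**Step 2: raising the objective away from $\mathcal M$.** Fix a smooth convex function $\psi$ on $[0,\infty)$ that equals $t^5$ near $0$ and is affine for $t\ge1$. For small $w>0$, put
$$\delta=w^{q-1},\qquad h=w^q\psi(\rho/w),\qquad H=F+h,$$
with $h=0$ on $\mathcal M$. By (R) and the chain rule, $h$ is $C^4$, its derivatives up to order four vanish on $\mathcal M$, and $\|\nabla^ih\|\le Cw^{q-i}$ for $1\le i\le4$.

We have $\nabla h=\nu\nabla\rho$ with $\nu=w^{q-1}\psi'(\rho/w)$, and convexity gives $h\le\nu\rho$. So (4) yields $0\le H\le C\|\nabla H\|^a$ near $\mathcal M$. The same holds on the rest of $\mathcal U$, where $\|\nabla F\|\ge c$.

Let $S=\{x\in\mathcal U:H(x)\le w^q\}$. Every $x\in S$ is within $Cw$ of $\mathcal M$. For such $x$, set
$$f(\xi)=w^{-q}H(x+w\xi),\qquad T=w^{(q-1)a-q},$$
so that $0\le f\le CT\|\nabla f\|^a$. Call $\tilde f$ a *$K$-modification* of $f$ if:

- $\tilde f-f$ is supported in $B(0,K)$ and has $C^2$ norm at most $K$;
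- $0\le\tilde f\le KT\|\nabla\tilde f\|^a$;
- $\tilde f\ge1/K$ on $B(0,1/K)$.

**Claim.** There is $K$ such that $f$ has a $K$-modification for all $w\le1/K$ and all $x\in S$.

The claim implies the theorem. In the original coordinates, a modification changes the gradient by $O(\delta)$ and the Hessian by $O(w^{q-2})$. Apply Lemma 3 to $S$ with $r\equiv4Kw$ and $\theta=1/(4K^2)$, and make the modifications of each group at once. Together with $H$, the resulting functions satisfy Lemma 2 with $\beta=q/(q-1)$.

If the claim fails, there is a counterexample $(w,x)$ for each integer $K$, and $w\to0$ along this sequence. It suffices to find a subsequence whose members have $K$-modifications for one fixed $K$. We suppress the sequence index, and $O(\cdot)$ and $o(\cdot)$ now refer to the sequence.

**Step 3: eliminating curved directions.** We find a subsequence, an integer $0\le j\le d$, orthonormal coordinates, and a function
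$$f_*(v)=f(\Gamma(v),v),\qquad v\in\mathbb R^j,$$
with the following properties:

- (a) $\Gamma=o(1)$ on bounded sets.
- (b) $f_*$ has bounded $C^3$ norm on the unit ball.
- (c) In any fixed ball, eventually every zero of $f$ has Hessian of rank at least $d-j$.

If $m\ge4$, then $q=m$ and $\|\nabla^iF\|\le C\operatorname{dist}(\cdot,\mathcal M)^{m-i}$ for $i\le4$. We can take $j=d$ and $f_*=f$.

Now let $m=2$, so that $q=4$ and $T\ge1$. Call a sequence of $C^4$ functions $f$ on balls $B(0,R)$, with $R\to\infty$, *controlled* if
$$0\le f\le O(T)\|\nabla f\|^a,\qquad f(0)\le1,\qquad\|\nabla^4f\|=O(1),\qquad\lambda:=\|\nabla^2f(0)\|=O(R^2).$$
Our sequence is controlled with $R=c/w$. If $\lambda$ is bounded, or no variables remain, we stop. Lemma 4 then gives (b).

Otherwise, pass to a subsequence with $\lambda\to\infty$, and put $r=\min\{R,\sqrt\lambda\}\asymp\sqrt\lambda$. Lemma 4 gives $\|\nabla^if\|=O(r^{4-i})$ on $B(0,r)$. Nonnegativity at opposite unit vectors gives $\nabla^2f(0)\succeq-O(1)I$, so $\lambda$ is the top eigenvalue. Nonnegativity on the sphere of radius $1/r$ gives $\|\nabla f(0)\|=O(r)$.

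Choose orthonormal coordinates $(u,v)$ with the scalar $u$ along a top eigenvector. Then $\partial_u\nabla_vf(0)=0$. For $|u|,\|v\|\le cr$, with $c$ small,
$$\partial_u^2f(u,v)\ge\lambda/2,\qquad|\partial_uf(0,v)|=O\big(r(1+\|v\|^2)\big).$$
For $\|v\|\le c'r$, with $c'$ smaller still, $f(\cdot,v)$ therefore has a unique minimizer $\zeta(v)\in(-cr,cr)$. It satisfies $|\zeta(v)|=O((1+\|v\|^2)/r)$.

Define $g(v)=f(\zeta(v),v)$. Then $\nabla g(v)=\nabla_vf(\zeta(v),v)$, while $\partial_uf$ vanishes at that point. So $g$ inherits the PŁ inequality, and $g(0)\le1$.

The function $r^{-4}f(r\,\cdot)$ has bounded $C^4$ norm, and its second $u$-derivative is at least a positive constant on the region considered. By the implicit function theorem, $r^{-1}\zeta(r\,\cdot)$ has bounded $C^3$ norm. The formula for $\nabla g$ then shows that $r^{-4}g(r\,\cdot)$ has bounded $C^4$ norm. Thus $g$ is controlled with $R=c'r$.

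Every zero of $f$ in a fixed ball lies on the graph of $\zeta$, over a zero of $g$. There $\nabla^2g$ is the Schur complement of $\partial_u^2f$, so
$$\operatorname{rank}\nabla^2f=1+\operatorname{rank}\nabla^2g.$$
Repeat the procedure with $g$. It stops after at most $d$ eliminations and yields (a)–(c).

**Step 4: the remaining valley is not flat.** Let $Z=w^{-1}(\mathcal M-x)\cap B(0,R_0)$, where $R_0\ge3$ is fixed and large enough that $Z$ is nonempty.

By (c), the Hessian kernel at each point of $Z$ has dimension at most $j$. Recall that $\nabla^2H=\nabla^2F$ on $\mathcal M$. Since no point is Morse–Bott, the tangent space at each manifold point is strictly smaller than that kernel. Hence $j\ge1$ and $\dim Z\le j-1$.

By (Y), $Z$ is covered by $C\theta^{1-j}$ balls of radius $\theta$, with $C$ independent of $w$ and $x$. Suppose every point $(\Gamma(v),v)$ with $\|v\|\le\kappa$ were within $\theta$ of $Z$. Projecting to $\mathbb R^j$ would cover a ball of radius $\kappa$ by $C\theta^{1-j}$ balls of radius $2\theta$. Their total volume is $O(\theta)$, so this is impossible for a small fixed $\theta$.

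Thus some point $(\Gamma(v_0),v_0)$ with $\|v_0\|\le\kappa$ is at distance at least $\theta$ from $Z$. It lies in the unit ball, so the same bound holds for its distance from all of $w^{-1}(\mathcal M-x)$. Since $H\ge h$, we get $f_*(v_0)\ge\psi(c\theta)>0$. By (b) and (1), the shift of $f_*$ by $v_0$ is a $K$-modification of $f_*$ with $K=O(1)$.

**Step 5: restoring the eliminated variables.** Let $f$ and $g$ be as in one elimination, and let $\tilde g$ be an $O(1)$-modification of $g$. Define
$$\tilde f(u,v)=f(u,v)+\chi(u)\big(\tilde g(v)-g(v)\big).$$
The difference $\tilde f-f$ has bounded support and bounded $C^2$ norm. On any bounded set with $|u|\le\frac12$, put $s=u-\zeta(v)=u+o(1)$. Then
$$0\le f-g=O(\lambda s^2),\qquad|\partial_uf|\ge\lambda|s|/2,\qquad\|\nabla_vf-\nabla g\|=O(\lambda|s|).$$
In particular, $\tilde f=(f-g)+\chi\tilde g+(1-\chi)g\ge0$.

For $|u|\le\frac14$ we have $\tilde f\ge\tilde g$, which gives the required lower bound near $0$. In this region $\partial_u\tilde f=\partial_uf$, so $\lambda|s|+\|\nabla\tilde g\|=O(\|\nabla\tilde f\|)$. Since $\lambda s^2\le(\lambda|s|)^a$ and $T\ge1$,
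$$\tilde f\le\tilde g+O(\lambda s^2)\le O(T)\|\nabla\tilde f\|^a.$$
For $\frac14\le|u|\le\frac12$ we have $|\partial_u\tilde f|\ge c\lambda-O(1)$ and $\tilde f=O(\lambda)$, so the same inequality holds.

Thus $\tilde f$ is an $O(1)$-modification of $f$. Undoing all eliminations proves the claim and the theorem. ∎

## Appendix E. Proofs of Section 3.3

**Proof of Theorem 3.3.** Let $\Pi$ be the projection onto $T_yQ$ along $E$. By the inverse function theorem, there are a closed ball $\mathcal B\subset T_yQ$ about $0$ and a $C^1$ map $\gamma:\mathcal B\to Q\cap\mathcal U$ with
$$\gamma(0)=y,\qquad\Pi(\gamma(u)-y)=u.$$

Let $G\in\mathcal G$ have small $\delta=D(G,F)$. Since $\nabla F=0$ on $\mathcal M$, we have $\Delta_G(\gamma(u))\le\tau\delta^a$. Lemma 1, applied to $\Delta_G$, shows that $\pi\circ\gamma$ is continuous and within $C\delta^{a-1}$ of $\gamma$. For small $\delta$, the map
$$u\mapsto\Pi\big(\gamma(u)-\pi(\gamma(u))\big)$$
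therefore sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $u$, and $\|u\|\le C\delta^{a-1}$.

The point $z=\pi(\gamma(u))$ minimizes $G$ over $\mathcal U$. The fixed-point equation says $\Pi(z-y)=0$, so $z-y\in E$. Also $s:=\|z-y\|\le C\delta^{a-1}$, so the segment $[y,z]$ lies in $\mathcal U$ and the growth assumption applies. Hence
$$\Delta_G(y)=G(y)-G(z)\le F(y)-F(z)+\delta s\le\delta s-cs^q\le C\delta^{q/(q-1)}.$$

For the three consequences, take $E$ to be the normal space at a manifold point.

1. At a Morse–Bott point, the Hessian is positive definite on $E$, so $q=2$.
2. Lemma 1, applied to $F$ on a small ball, gives $F\ge c\operatorname{dist}(\cdot,\mathcal M)^{\beta/(\beta-1)}$ near the given point. At a nearby manifold point we can thus take $q=\beta/(\beta-1)$.
3. The points of order exactly $m$ form a nonempty open subset of $\mathcal M$, which contains a manifold point $y$. Since $\nabla^{m-1}F$ vanishes on $\mathcal M$, the tensor $\nabla^mF(y)$ vanishes whenever one argument is tangent. It is nonzero and $F\ge0$, so it is positive on the normal line. Thus $q=m$. ∎

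**Proof of Theorem 3.4.** Each coordinate of each average in step 2 has variance at most $v=2\sigma^2Pb/n$. If a median errs by more than $t\sqrt v$, then at least $b/2$ averages do. By Chebyshev's inequality and independence, this has probability at most $(2/t)^b$.

A union bound over the $dP$ medians gives probability at most $(4/t)^b\le(4/t)^5$ for $t\ge4$. The largest error therefore has $L^4$ norm $O(\sqrt v)$.

Tensor Chebyshev interpolation has operator norm $O((\log N)^d)$ in the sup norm. It approximates the analytic field $\nabla F$ with error $O(e^{-cN})$. At the nodes, $\nabla G$ and $\nabla F$ differ by at most $\sigma/\sqrt n$. So $\mathcal E:=\|\hat g-\nabla F\|_\infty$ satisfies
$$(\mathbb E\,\mathcal E^4)^{1/4}\le C(\log N)^d\sqrt v+Ce^{-cN}\le\delta_n$$
for large $n$.

Put $X=1+\mathcal E/\delta_n$. For every $H\in\mathcal G$,
$$D(H,F)\le X\big(\delta_n+\|\nabla H-\hat g\|_\infty\big).$$
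At a $\beta$-anchor $y$, this gives $\Phi(y)\le CX^2\delta_n^{\beta-2}$, because $\beta\le2$. The true objective satisfies $\delta_n+\|\nabla G-\hat g\|_\infty\le2X\delta_n$. Therefore
$$\Delta_G(\hat x)\le(\Phi(y)+1)(2X\delta_n)^2\le CX^4\delta_n^\beta.$$
Taking expectations proves the bound. Since $\Phi$ is locally Lipschitz, the output can be chosen measurably from a fixed countable dense subset of $\mathcal U$. ∎

## Appendix F. Proofs of Section 4

**Proof of Theorem 4.1.** Write $e=s^2+t^2-1$ and $F=e^2+F_1$. Near $\mathcal M$, the function $\rho=(e^2+\|x\|^2)^{1/2}$ satisfies the estimates in (R). Consider the vector field
$$V=e\,(s\partial_s+t\partial_t)+\sum_{i=1}^k2^{k-i}x_i\partial_{x_i}.$$
The second part of $V$ multiplies each summand of $F_1$ by at least $4$. Also
$$V(e^2)=4e^2(1+e),\qquad|et\,\partial_tF_1|\le C\|x\|\,|e|\sqrt{F_1}\le C\|x\|F.$$
Near $\mathcal M$, it follows that $VF\ge F$, $V\rho\ge\rho$ and $\|V\|\le C\rho$.

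Next, $|x_1|\le F^{1/4}$ and $x_{i+1}^2\le F^{1/2}+2|x_i|$. By induction, $|x_i|\le CF^{1/2^{i+1}}$, so $\rho\le CF^{1/p}$. For every $\nu\ge0$,
$$F+\nu\rho\le V(F+\nu\rho)\le C(F+\nu\rho)^{1/p}\,\|\nabla F+\nu\nabla\rho\|.$$
This gives Assumption 1 and inequality (4) with $a=\alpha=p/(p-1)<4/3$.

At a point of the circle with $t\ne0$, follow the curve $x_k=r$, $x_i=x_{i+1}^2/t$. Along it, $F\asymp r^p$ and $\operatorname{dist}(\cdot,\mathcal M)\asymp r$. By Lemma 1, no larger PŁ exponent holds near that point. Such points are dense in $\mathcal M$, so the same is true at every minimizer.

The Hessian on $\mathcal M$ annihilates $\partial_{x_k}$, so no point is Morse–Bott. Steps 2–5 of Appendix D give $\mathsf R_n(F)=\Omega(n^{-2/3})$ with $a_0=\alpha$.

Finally, the hyperplane $t=0$ is transverse to the circle at $(1,0,0)$. On it, $F=(s^2-1)^2+\sum_{i=1}^kx_i^4$. Theorem 3.3 with $q=4$ gives the matching upper bound. ∎

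**Proof of Theorem 4.2.** The field $V=x\partial_x+2y\partial_y$ satisfies $VF=8F$, and $\|V\|\le CF^{1/8}$ on bounded sets. So $F$ is $\frac87$-PŁ. Evaluation on the axis $y=0$ rules out a larger exponent.

*Upper bound.* We show that the origin is a $\frac76$-anchor. Let $G\in\mathcal G$ have small $\delta=D(G,F)>0$. By Lemma 1, $G$ has minimizers. They satisfy $\|\nabla F\|\le\delta$, so they form a compact set within $o(1)$ of the origin.

Let $z=(z_1,z_2)$ be a minimizer of least norm $r$. Then $\Delta_G(0)\le\delta r$, so it suffices to prove $r\le C\delta^{1/6}$. Assume $r\ge\delta^{1/6}$.

From $|\partial_yF(z)|=4|z_2|\,|z_2^2-z_1^4|\le\delta$ we get $|z_2|\le z_1^2+\delta^{1/3}\le2r^2$. The mirror point $z'=(z_1,-z_2)$ has $F(z')=F(z)$, so $\Delta_G(z')\le4\delta r^2$.

Apply Lemma 1 to $\Delta_G$. The union of $\pi([z,z'])$ and the flow line from $z'$ is connected, contains $z$ and $z'$, and lies within $o(1)$ of the origin. On this set, $\Delta_G\le4\delta r^2$. It must contain a point $(x,0)$, and then
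$$4\delta r^2\ge G(x,0)-G(x,x^2)\ge x^8-\delta x^2.$$
If $|x|\le r$, this gives $x^8\le5\delta r^2$. Otherwise it gives $x^6\le5\delta$. In both cases $|x|\le C(\delta r^2)^{1/8}$. Since $z$ has least norm,
$$r\le\|\pi(x,0)\|\le|x|+\varphi(4\delta r^2)\le C(\delta r^2)^{1/8}.$$
Hence $r\le C\delta^{1/6}$.

*Lower bound.* Let $\delta=w^6$, $\eta(t)=\sqrt{1+t^2}-1$ and
$$G_\pm=F+400\,w^8\eta(y/w^2)+w^7\eta(x/w\mp1).$$
These functions have bounded Hessians, and $D(G_\pm,F)\le401\delta$. Fix $G=G_\pm$. The convex function $b(x)=G(x,0)$ attains its minimum $b^*\le2w^8$ in $[-w,w]$. We show that $0\le G-b^*\le C\|\nabla G\|^{8/7}$.

First let $|x|\le2w$, and put $Y=y/w^2$. Then
$$\partial_yG=yw^4\Big(4Y^2-4(x/w)^4+\frac{400}{\sqrt{1+Y^2}}\Big).$$
The bracket lies between $1+Y^2$ and $C(1+Y^2)$, as one checks separately for $|Y|\le5$ and $|Y|\ge5$. Thus $|\partial_yG|\ge|y|(w^4+y^2)$, and
$$0\le G(x,y)-b(x)\le C|y|\,|\partial_yG|\le C|\partial_yG|^{4/3}.$$
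On this interval $b''\ge cw^5$ and $|b'|\le Cw^6$. Hence
$$b-b^*\le Cw^{-5}|b'|^2\le C|b'|^{8/7}.$$
Moreover, $|b'-\partial_xG|=8|x|^3y^2\le32w\,|\partial_yG|$. Since $\nabla G$ is bounded, these estimates prove the inequality for $|x|\le2w$.

Now let $|x|\ge2w$. Then $G\ge w^7\eta(1)>b^*$. With $t=x/w\mp1$, we have $(x/w)/t\ge\frac23$. Since $t\eta'(t)\ge\eta(t)$ for all $t$, this gives $VG\ge\frac23G$. Together with $\|V\|\le CG^{1/8}$, we obtain $G\le C\|\nabla G\|^{8/7}$.

Every $x$ satisfies $|x/w-1|\ge1$ or $|x/w+1|\ge1$. Therefore
$$\max_\pm\Delta_{G_\pm}\ge w^7\eta(1)-2w^8\ge c\,\delta^{7/6}.$$
Lemma 2, applied to the two functions $\Delta_{G_\pm}$, gives $\mathsf R_n(F)=\Omega(n^{-7/12})$. This matches the upper bound. ∎
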